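# Emergent Equivariance for Non-Compact Groups and Its Separation from Manifest Equivariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep ensembles trained on augmented data are known to be exactly equivariant when the symmetry group is compact. We extend this to every group acting linearly in finite dimensions, including the Lorentz and Poincaré groups. The result holds for all inputs, widths and training times. It applies to holomorphic networks, to real polynomial networks, and to general networks equipped with one fixed noise layer. We also prove that the previously known mechanism cannot achieve this.

Beyond compact groups, ensembles can provide a symmetry that no efficient equivariant model can. We construct a matrix group for which every nonzero continuous equivariant model is #P-hard to evaluate and, unconditionally, needs superpolynomial size at bounded depth. An ensemble of single neurons trained on one example is nevertheless nonzero and exactly equivariant, and polynomially many members approximate it uniformly on the unit ball.

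## 1 Introduction

Averaging independently trained networks is a common way to improve predictions and estimate their uncertainty (Lakshminarayanan et al., 2017). Gerken & Kessel (2024) discovered that it can also enforce a symmetry. If infinitely wide networks are trained on data augmented by a finite group, their mean is equivariant for every input and throughout training, although the individual networks are not. Nordenfors & Flinth (2024) extended this to finite width and compact groups, and named compactness as a limitation.

Two questions remain. Does emergent equivariance reach non-compact symmetries, such as boosts, shears and changes of units, for which there is no uniform distribution to augment with? And can it do anything that a manifestly equivariant model cannot?

We answer both questions affirmatively. Earlier proofs show that the *distribution* of the members is symmetric. For the Lorentz group, we show that this forces each member to be equivariant already, so nothing can emerge in that way. We instead complexify the data and augment with a different, compact group. The ensemble mean is then holomorphic, even in cases where the members are not, and analytic continuation transfers its equivariance to the non-compact group. This uses the distinctive feature of Gerken and Kessel's theorem: the identity being continued holds exactly, also off the data manifold.

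Finite ensembles are only approximately equivariant, and we quantify how their error grows along non-compact orbits. For some groups, every nonzero efficient model must be approximate in this way.

Our main contributions are:

- We prove exact emergent equivariance for arbitrary linear group actions (Theorem 5.4). For reductive groups, infinitely wide ensembles learn all equivariant polynomials up to the degree of the network (Theorem 5.5).
- We prove that neither symmetric distributions of networks nor augmentation by the group itself can give this result (Theorems 4.1 and 4.2).
- We separate emergent from manifest equivariance (Theorems 6.1 and 6.2). The lower bound makes no assumption on how a model achieves its equivariance.

## 2 Related Works

**Emergent equivariance.** Besides the two works above, the effect has been studied in the mean-field limit (Maass & Fontbona, 2024), for Bayesian networks (Dong et al., 2026) and for weight averaging (Huang et al., 2026). The exact guarantees in these works rest on an invariant distribution over parameters.

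**Non-compact groups.** Equivariant architectures exist for general matrix groups (Finzi et al., 2021) and for reductive groups (Batatia et al., 2023). Lawrence & Harris (2023) show limits on their expressivity. Closest to Section 5, Villar et al. (2023) and Zhou et al. (2026) use Weyl's unitary trick to symmetrize a trained polynomial or holomorphic predictor by a test-time integral. Halverson et al. (2024) continue correlators of untrained networks from Euclidean to Lorentzian signature.

For reductive groups and holomorphic members, Theorem 5.4 combines Weyl's trick with the argument of Nordenfors and Flinth. We also cover non-holomorphic members and non-reductive groups. For the latter we supply fixed tensors as additional inputs, an idea familiar from invariant theory (Grosshans, 1997) and from passive symmetries (Villar et al., 2024).

**The cost of exact symmetry.** Tahmasebi & Weber (2025) separate exact from approximate symmetry for schemes that average a black-box model over a finite group. Dawar & Wilsenach (2020) prove lower bounds for circuits whose wiring is symmetric. Our lower bound constrains only the input–output map.

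It is classical that the permanent is determined by its symmetries among *polynomials* (Mulmuley & Sohoni, 2001). We construct a group that determines it among all *continuous* maps. The estimator that our ensemble learns is the complex-phase version of that of Gurvits (2005) and Glynn (2010); see Aaronson & Hance (2014).

## 3 Deep Ensembles and Neural Tangent Kernels

**Deep ensemble.** Let $w_t$ be the random parameters of a network $f_w$ after training time $t$. The deep ensemble and its estimate from $M$ independent runs are

$$\bar f_t(z)=\mathbb E\,f_{w_t}(z),\qquad \hat f_t(z)=\frac1M\sum_{j=1}^M f_{w_t^{(j)}}(z).$$

Training means gradient flow or (stochastic) gradient descent on the squared loss, with optional weight decay. For gradient flow we assume a twice continuously differentiable loss. For gradient descent, kinks are handled by backpropagation with a fixed convention.

**Infinite width.** In the infinite-width limit without weight decay, the ensemble is governed by the neural tangent kernel (NTK) $\Theta$ (Jacot et al., 2018; Lee et al., 2019):

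$$\partial_t\bar f_t(z)=-\mathbb E_{(z',y)}\big[\Theta(z,z')(\bar f_t(z')-y)\big],\qquad \bar f_0=0. \tag{1}$$

The expectation is over the augmented training data. Theorems 4.2 and 5.5 are statements about (1). All other results hold at finite width.

## 4 Equivariance and Data Augmentation

**Equivariance.** A group $G$ acts linearly on finite-dimensional real spaces $X$ and $Y$. Affine actions are included through a homogeneous coordinate. A map $f:X\to Y$ is equivariant if $f(gx)=gf(x)$ for all $g$ and $x$.

**Symmetric distributions.** Call a continuous map *tame* if it is definable in an o-minimal expansion of the real field that contains $\exp$. This includes continuous networks built from finitely many real arithmetic operations, maxima, roots, exponentials, logarithms and error functions (Speissegger, 1999). In particular it covers ReLU, GELU, attention and normalization layers.

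**Theorem 4.1 (No emergence in distribution).** *Let $G$ be generated by one-parameter subgroups whose generators have real spectrum on $X$ and $Y$. Let $f$ be a random tame map. If $(f(gx),f(gx'))$ and $(gf(x),gf(x'))$ have the same law for all $g,x,x'$, then $f$ is almost surely equivariant.*

*Proof.* See Appendix A.1.

The hypothesis on $G$ holds for $SL(d,\mathbb R)$ and for the connected Lorentz and Poincaré groups.

**Data augmentation.** A non-compact group has no Haar probability measure, so in practice one samples transformations from some other distribution $\nu$. No choice of $\nu$ restores the guarantee, even for the mean.

**Theorem 4.2 (Augmenting with the group fails).** *Let $\Theta$ be a continuous kernel whose reproducing kernel Hilbert space (RKHS) contains a function that tends to $+\infty$ at infinity. Let $\nu$ be a probability measure on $G$ with $\int\Theta(gx,gx)\,d\nu(g)<\infty$ for all $x$. Suppose that for every $x$, the ensemble (1) trained on $(gx,1)$ with $g\sim\nu$ is invariant at all times. Then every orbit of $G$ is bounded.*

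*Proof.* See Appendix A.1, where the condition on $\Theta$ is also verified for multilayer perceptrons (MLPs) with biases and ReLU or square activations.

## 5 Emergent Equivariance for Arbitrary Groups

We first define the augmentation and state our assumptions. The main theorem then follows in three steps.

**Compact lifts.** Let $X_{\mathbb C}$ and $Y_{\mathbb C}$ be the complexifications of $X$ and $Y$. We pad each input with a constant vector $v$ from a finite-dimensional complex space $W$:

$$\iota(x)=(x,v)\in Z=X_{\mathbb C}\oplus W .$$

Equip $Z$ and $Y_{\mathbb C}$ with Hermitian products, and let $K$ be a closed subgroup of $U(Z)\times U(Y_{\mathbb C})$. Write $K_{\mathbb C}$ for the group generated by $K$ and all $e^{i\zeta}$ with $\zeta$ in the Lie algebra of $K$. We call $(K,\iota)$ a *compact lift* of $G$ if every $g\in G$ has a $\gamma\in K_{\mathbb C}$ with

$$\gamma\,\iota(x)=\iota(gx),\qquad \gamma y=gy\qquad\text{for all }x\in X,\ y\in Y. \tag{2}$$

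The lift *expresses* a polynomial map $P:X\to Y$ if $P=\operatorname{Re}F\circ\iota$ for some $K$-equivariant holomorphic polynomial $F$. We call $G$ *reductive* if its Zariski closure in $GL(X_{\mathbb C})\times GL(Y_{\mathbb C})$ is reductive.

**Lemma 5.1 (Existence of lifts).**

1. *A reductive group has a lift with $W=0$ that expresses every equivariant polynomial.*
2. *For any $G$, any finite list $v$ of $G$-fixed tensors over $X$ and $Y$ gives a lift with $K=U(X_{\mathbb C})\times U(Y_{\mathbb C})$. For each $q$, one such lift expresses every equivariant polynomial of degree at most $q$.*
3. *For invariant scalar outputs, a single lift expressing all invariant polynomials exists if and only if these form a finitely generated algebra.*

*Proof.* See Appendix A.2.

By Nagata's (1959) counterexample to Hilbert's fourteenth problem, the dependence on $q$ in part 2 cannot be removed.

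**Assumptions.** Fix a compact lift. The members map $Z$ to $Y_{\mathbb C}$ in orthonormal coordinates. They are trained on the pairs $(k\iota(x_i),ky_i)$, with $k$ drawn from the Haar measure of $K$. Their first and last layers are fully connected. The initialization is invariant under rotations of the input of the first layer and of the output of the last, as is the case for independent centered Gaussian weights. The members are of one of three types.

**(H) Holomorphic networks.** Each $f_w$ is entire, and $\mathbb E\sup_{|z|\le R}|f_{w_t}(z)|<\infty$ for all $R$. Examples are complex-valued networks with polynomial, sine or GELU activations.

**(P) Real polynomial networks.** Each $f_w$ is a polynomial of degree at most $q$ in $\operatorname{Re}z$ and $\operatorname{Im}z$, and $f_{w_t}$ has integrable coefficients. An example is an ordinary real MLP with square activations. For this type we append a coordinate $1$ to $\iota$, fixed by $K$, and then enlarge $K$ by the phases

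$$(z,y)\mapsto(e^{i\alpha}z,e^{iq\alpha}y). \tag{3}$$

The result is again a compact lift.

**(N) General networks with a noise layer.** Let $\phi_w$ be any network, for instance a ReLU network, such that $\mathbb E|\phi_{w_t}(u)|$ is bounded by a polynomial in $|u|$. The member is

$$f_w(z;\xi)=e^{-\langle\xi,z\rangle}\phi_w(z+\xi),\qquad \langle\xi,z\rangle=\sum_j\xi_j\bar z_j, \tag{4}$$

where $\xi$ is a standard complex Gaussian vector. Every forward pass uses one fresh $\xi$ or averages over several, and the ensemble expectation includes this noise. The layer does not depend on the group.

These moment conditions hold for Gaussian initialization when the network and its gradient are polynomially bounded. For type (H), a bounded initialization also suffices. See Appendix A.2.

**Step 1:** The compact group acts on the parameters, so the known mechanism applies to it.

**Lemma 5.2 (Compact equivariance).** *For all $k\in K$, $z\in Z$ and $t$, we have $\bar f_t(kz)=k\bar f_t(z)$.*

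*Proof.* The argument is that of Nordenfors & Flinth (2024). See Appendix A.2.

**Step 2:** Members of types (P) and (N) need not be holomorphic, but their mean is.

**Lemma 5.3 (Emergent holomorphy).** *For all three types, $\bar f_t$ is entire.*

*Proof.* For type (H), the moment condition allows us to exchange the expectation with Cauchy's integral formula.

For type (P), write $\bar f_t(z)=\sum c_{ab}z^a\bar z^b$ with multi-indices satisfying $|a|+|b|\le q$. By Lemma 5.2 and (3), $c_{ab}=0$ unless $|a|-|b|=q$. Together these conditions force $b=0$.

For type (N), substitute $u=z+\xi$. Since $-\langle\xi,z\rangle-|\xi|^2=\langle z,u\rangle-|u|^2$,

$$\bar f_t(z)=\pi^{-\dim Z}\int e^{\langle z,u\rangle-|u|^2}\,\mathbb E\phi_{w_t}(u)\,du .$$

This is entire in $z$. ∎

The last integral is the projection of Bargmann (1961), which leaves holomorphic polynomials unchanged.

**Step 3:** Let $\zeta$ lie in the Lie algebra of $K$ and let $z\in Z$. The function

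$$s\mapsto\bar f_t(e^{s\zeta}z)-e^{s\zeta}\bar f_t(z)$$

is entire by Lemma 5.3 and vanishes for real $s$ by Lemma 5.2. It therefore vanishes at $s=i$, so $\bar f_t$ is $K_{\mathbb C}$-equivariant. We now apply (2) and note that the real matrix $g$ commutes with taking real parts. This proves the following theorem.

**Theorem 5.4 (Emergent equivariance for arbitrary groups).** *Let $G$ be any group acting linearly on $X$ and $Y$. Under the assumptions above, the prediction $F_t=\operatorname{Re}\bar f_t\circ\iota$ satisfies*

$$F_t(gx)=gF_t(x)\qquad\text{for all }g\in G.$$

*This holds*

1. *for every training set and training time,*
2. *for every input $x\in X$,*
3. *at every width and depth.*

Thus a bounded training set yields exact equivariance under arbitrarily large transformations.

Some restriction on the members is necessary. A Lorentz-invariant function of four-vectors that is globally Lipschitz is constant. Indeed, a lightlike displacement $u$ of one argument is contracted to zero by suitable boosts $g_j$, so $|F(x+u)-F(x)|\le\operatorname{Lip}(F)\,|g_ju|\to0$, and such displacements span $X$. This rules out plain ReLU and tanh MLPs whose weights have finite moments.

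The next theorem shows that the ensemble does not gain its symmetry by discarding equivariant functions.

**Theorem 5.5 (What the ensemble learns).** *Let $G$ be reductive, with the lift of Lemma 5.1(1). Let the members be real MLPs with biases and $L$ hidden layers of square activations, treated as type (P) with $q=2^L$. At infinite width, $\bar f_t\circ\iota$ follows kernel gradient flow on the unaugmented data, with a matrix-valued kernel satisfying*

$$\Theta_G(gx,g'x')=g\,\Theta_G(x,x')\,g'^{\dagger}\qquad\text{for all }g,g'\in G.$$

*It converges to a least-squares fit among all equivariant polynomials $X\to Y_{\mathbb C}$ of degree at most $q$. In particular, if exactly one real equivariant polynomial of degree at most $q$ fits the data, then $F_t$ converges to it on all of $X$.*

*Proof.* See Appendix A.2.

## 6 Separation from Manifest Equivariance

In this section we construct a symmetry that ensembles learn but no efficient continuous model can satisfy nontrivially.

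**The group.** Let $n\ge2$. An input $x=(A,B)$ consists of two real $n\times n$ matrices with rows $a_i$ and $b_i$. An output is a vector $y=(y_0,\dots,y_n)$. The group $G_n$ is generated by the following transformations, with $s\neq0$ and $1\le i\le n$. Entries not mentioned stay fixed.

| | Action on the input | Action on the output |
|---|---|---|
| (i) | $a_i\mapsto sa_i$ | $y_l\mapsto sy_l$ for all $l\ne i$ |
| (ii) | $b_i\mapsto sb_i$ | $y_i\mapsto sy_i$ |
| (iii) | $b_i\mapsto b_i+sa_i$ | $y_i\mapsto y_i+sy_0$ |
| (iv) | scale column $i$ of $A$ and $B$ by $s$ | $y\mapsto sy$ |
| (v) | permute the columns of $A$ and $B$ alike | none |

Let $A^{(0)}=A$, and let $A^{(i)}$ be $A$ with $a_i$ replaced by $b_i$. The vector of permanents

$$\operatorname{Per}(x)=\big(\operatorname{per}A^{(0)},\dots,\operatorname{per}A^{(n)}\big)$$

is equivariant. Let $\|x\|$ be the operator norm of the $2n\times n$ matrix that stacks $A$ and $B$, and let $\mathcal B=\{\|x\|\le1\}$.

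**Manifest models.** By a *network* we mean here any directed acyclic graph whose non-input nodes compute one of the following from their predecessors: an affine combination, a product, a maximum, or a scalar function that is smooth outside a locally finite set. Its size is its number of nodes. This includes MLPs, CNNs and transformers with arbitrary real weights.

**Theorem 6.1 (Exact equivariance is intractable).** *Let $F:\mathcal B\to Y$ be continuous and not identically zero. Suppose that $F(gx)=gF(x)$ whenever $g\in G_n$ and $x,gx\in\mathcal B$. Then $F=c\operatorname{Per}$ with $c\neq0$. Consequently:*

1. *Evaluating $F$ to polynomially many significant digits is #P-hard.*
2. *For every fixed depth, a network computing $F$ has size $n^{\omega(1)}$.*
3. *No networks of polynomial size compute $F$ for all $n$, whatever their depth, unless $\mathrm{VP}=\mathrm{VNP}$ over $\mathbb R$.*

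*Proof.* See Appendix A.3.

Part 2 is unconditional. The theorem covers equivariant layers, invariant features, frames and canonicalization alike, as long as the resulting model is continuous.

**The ensemble.** Each member has one filter $w\in\mathbb C^n$, applied to every column and followed by product pooling:

$$\phi_w(A)=\prod_{j=1}^n(w^\top A)_j,\qquad f_w(x)=\big(\phi_w(A^{(0)}),\dots,\phi_w(A^{(n)})\big).$$

This architecture builds in (iv) and (v), but not (i)–(iii).

The training set is the single example $x=(I,0)$ with label $(1,0,\dots,0)$. We augment it by random row phases. This gives the inputs $(D,0)$, for diagonal unitary $D$, with labels $(\det D,0,\dots,0)$. As before, the prediction is the real part of the average.

**Theorem 6.2 (Emergent equivariance is tractable).** *Let $0<\epsilon<1$ and $\delta=\epsilon/14$. Initialize $w$ uniformly on the sphere of radius $2\sqrt n/\delta$, and train by gradient flow with weight decay $\lambda=\delta^3/16$.*

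1. *At every time, $\bar f_t=c_t\operatorname{Per}$ for a scalar $c_t$. In particular, the ensemble is exactly $G_n$-equivariant.*
2. *For $t\ge8\delta^{-3}\log(4n/\delta^2)$, we have $|c_t-1|\le\epsilon/2$.*
3. *There is an absolute constant $C$ such that for each such $t$ and each $M\ge Cn^2\epsilon^{-2}\log(n/\epsilon)$, with probability at least $1-e^{-n}$,*
$$\|\operatorname{Re}\hat f_t(x)-\operatorname{Per}(x)\|_\infty\le\epsilon\|x\|^n\qquad\text{for all }x\in X.$$

*Proof.* See Appendix A.4.

The finite ensemble is itself a network of depth three and size $O(Mn^3)$. Uniformly on $\mathcal B$, it is within $\epsilon$ of the only continuous equivariant map that fits the training example. By contrast, for large $n$ every continuous, exactly equivariant network of bounded depth and polynomial size vanishes on $\mathcal B$. It therefore has error $1$ on the training example itself.

## 7 Limitations: Approximate Equivariance

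**Finite number of members.** Since the distribution of the members is not symmetric, their variance changes along orbits.

**Lemma 7.1 (Cost of a boost).** *Consider invariant scalar outputs and polynomial members of bounded degree with square-integrable coefficients. Let $g_s$ be a one-parameter subgroup whose generator is diagonalizable over $\mathbb R$, and expand $\operatorname{Re}f_{w_t}(\iota(g_sx))=\sum_\mu a_\mu e^{\mu s}$. Suppose that the largest exponent $\mu$ for which $a_\mu$ is not almost surely zero is positive. Then, as $s\to\infty$,*

$$\mathbb E\big|\operatorname{Re}\hat f_t(\iota(g_sx))-F_t(x)\big|^2\sim\frac{\mathbb E[a_\mu^2]}{M}\,e^{2\mu s}.$$

*Proof.* By Theorem 5.4, the left side is $1/M$ times the variance of one member, and $\mathbb Ea_\mu=0$. The sum is finite, so its leading term dominates the variance. ∎

For boosts of four-vectors, $\mu$ is at most the degree of the network. This cost can be avoided whenever the input can be moved to a moderate frame. For any map $h:X\to G$, the estimator $h(x)^{-1}\operatorname{Re}\hat f_t(\iota(h(x)x))$ has mean $F_t(x)$. The choice of frame affects only the variance, so $h$ need be neither continuous nor equivariant.

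**Expressivity.** The ensemble is analytic. For invariant outputs, it cannot distinguish real orbits that lie in one orbit of $K_{\mathbb C}$. For non-reductive groups, the general lift in Lemma 5.1(2) requires invariant tensors as input and can be large.

**Training.** Our results do not cover coordinatewise adaptive optimizers such as Adam. Theorem 6.2 bounds the model size and the continuous training time, not the number of discrete steps.

## 8 Examples

The following examples are solved analytically. We ran no numerical experiments.

**Lorentz group.** Let $S=\operatorname{diag}(i,1,1,1)$, so that $\eta=S^2$ is the Minkowski metric. Then $K=S^{-1}SO(4)S$ is a lift of the proper Lorentz group. The augmentation multiplies all energies by $i$, applies a random rotation of $\mathbb R^4$, and undoes the first step.

Consider single neurons $a(u^\top z)^2$, initialized with $a=0$ and Gaussian $u$. Train them by gradient flow, without weight decay, on one example with $x_0^\top\eta x_0\ne0$ and label $y\neq0$. By Lemma 5.2 the ensemble is $c_t\,z^\top\eta z$. Almost surely

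$$\int_K(u^\top kx_0)^2\,dk=\tfrac14(u^\top\eta u)(x_0^\top\eta x_0)\ne0,$$

so the loss of almost every member strictly decreases. By convexity the ensemble has smaller loss than the zero function, which gives $\operatorname{Re}c_t\neq0$ for $t>0$. Each member predicts a quadratic form of rank at most two, which is not Lorentz invariant unless it vanishes.

**Poincaré group.** Write each event as $(x,1)\in\mathbb R^5$, pad with the symmetric tensor $v=\operatorname{diag}(-1,1,1,1,0)$, and augment with $SU(5)$. The connected Poincaré group lies in $SL(5,\mathbb C)$ and satisfies $gvg^\top=v$, so this is a lift of a non-reductive group. It expresses every spacetime interval: contract each of two volume forms with the two events, and join their remaining indices by three copies of $v$.

**Cross product.** Gerken and Kessel study the cross product as a rotation-equivariant task. It also satisfies $gx\times gx'=g^{-\top}(x\times x')$ for all $g\in SL(3,\mathbb R)$. Transforming the inputs by $k\in SU(3)$ and the labels by $\bar k$ makes the ensemble equivariant under this larger group.

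## 9 Conclusions

Emergent equivariance does not require a compact group, an orthogonal action, or a distribution of members that shares the symmetry. It can also succeed where every efficient, continuous, exactly equivariant model is zero. It remains open whether a separation against all efficient continuous models exists for a compact group.

## Appendix A: Proofs

### A.1 The two obstructions

**Proof of Theorem 4.1.** The argument is in the spirit of Furstenberg's (1976) proof of the Borel density theorem.

Fix $x$ and one of the generating subgroups $g_s$. Let $V_s$ be one coordinate of $g_{-s}f(g_sx)$. The entries of $g_s$ are linear combinations of functions $s^je^{\mu s}$ with real $\mu$, so $s\mapsto V_s$ is definable. By the monotonicity theorem for o-minimal structures, $V_s$ has a limit in $[-\infty,\infty]$ as $s\to\infty$.

Apply the hypothesis to $g_s$ and the points $x$ and $g_rx$. It shows that $(V_s,V_{s+r})$ has the same law as $(V_0,V_r)$. By bounded convergence,

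$$\mathbb E|\arctan V_r-\arctan V_0|=\lim_{s\to\infty}\mathbb E|\arctan V_{s+r}-\arctan V_s|=0 .$$

Hence $f(g_rx)=g_rf(x)$ almost surely. Taking finite products, the same holds for each fixed $g\in G$ and $x\in X$. It then holds simultaneously on a countable dense set of pairs $(g,x)$, and by continuity for all pairs. ∎

**Proof of Theorem 4.2.** Let $\mathcal H$ be the RKHS of $\Theta$. By (1), the initial velocity of the ensemble trained on $x$ is

$$h_x=\int\Theta(\cdot,gx)\,d\nu(g)\in\mathcal H .$$

Each $h_x$ is therefore an invariant function. The reproducing property gives

$$\langle h_x,h_{x'}\rangle=\int h_x(gx')\,d\nu(g)=h_x(x').$$

So $h_{gx'}-h_{x'}$ is orthogonal to every $h_x$, hence to itself. Thus $h_{gx'}=h_{x'}$.

Let $\psi\in\mathcal H$ tend to $+\infty$ at infinity. It is continuous and so bounded below. The integral $\int\psi(g'gx)\,d\nu(g')=\langle\psi,h_{gx}\rangle$ is finite and independent of $g$. If $|g_jx|\to\infty$, then $\psi(g'g_jx)\to\infty$ for every $g'$, which contradicts Fatou's lemma. ∎

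**Kernels of MLPs.** For $L\ge1$ hidden layers and variances $\sigma_w^2,\sigma_b^2>0$, the standard recursions (Jacot et al., 2018) start from $\Theta_1=\mathcal K_1=\sigma_w^2x^\top x'+\sigma_b^2$ and read

$$\mathcal K_{l+1}=\sigma_w^2\,\mathbb E[\sigma(u)\sigma(u')]+\sigma_b^2,\qquad \Theta_{l+1}=\mathcal K_{l+1}+\sigma_w^2\,\mathbb E[\sigma'(u)\sigma'(u')]\,\Theta_l .$$

Here $(u,u')$ is centered Gaussian with covariance given by $\mathcal K_l$. The difference between $\Theta=\Theta_{L+1}$ and $\mathcal K_{L+1}$ is positive semidefinite, so the RKHS of $\Theta$ contains that of $\mathcal K_{L+1}$.

For ReLU, nonnegatively correlated Gaussians satisfy $\mathbb E[u_+u'_+]\ge\sqrt{\operatorname{Var}u\operatorname{Var}u'}/2\pi$. Since $\mathcal K_L(x,0)\ge0$ and $\mathcal K_L(x,x)\to\infty$, the function $\psi=\mathcal K_{L+1}(\cdot,0)$ tends to infinity.

For the square activation,

$$\mathbb E[u^2u'^2]=\mathcal K_l(x,x)\mathcal K_l(x',x')+2\mathcal K_l(x,x')^2 .$$

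Let $q=2^L$. By induction and the Schur product theorem, $\Theta-c(1+x^\top x')^q$ is positive semidefinite for some $c>0$. Also, $\Theta$ has degree at most $q$ in each argument. Its RKHS is therefore exactly the space of polynomials of degree at most $q$, which contains $\psi=|x|^2$.

### A.2 Emergent equivariance

**Proof of Lemma 5.1.**

*Part 1.* Let $\Gamma$ be the Zariski closure of $G$. A complex reductive group has a compact subgroup $K$ with $\Gamma=K\exp(i\operatorname{Lie}K)$ (Onishchik & Vinberg, 1990). Choose $K$-invariant Hermitian products. Then $K_{\mathbb C}=\Gamma$, so (2) holds.

For a $G$-equivariant polynomial $P$, the identity $P(\gamma z)=\gamma P(z)$ is a Zariski-closed condition on $\gamma$. It therefore holds on $\Gamma$, and in particular on $K$.

*Part 2.* Let $W$ be the sum of the complexified tensor spaces containing the entries of $v$. By polar decomposition, $K_{\mathbb C}$ is $GL(X_{\mathbb C})\times GL(Y_{\mathbb C})$, acting naturally on $W$. Since $G$ fixes $v$, condition (2) holds with $\gamma=g$.

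Now let $v=(P_1,\dots,P_r)$ list the coefficient tensors of a basis of the equivariant polynomials of degree at most $q$. These tensors are $G$-fixed. The evaluation maps $(z,Q_1,\dots,Q_r)\mapsto Q_j(z)$ are $K$-equivariant polynomials that restrict to the $P_j$.

*Part 3.* Given finitely many generating invariants, pad with their coefficient tensors and let $K=U(X_{\mathbb C})$ act trivially on the output. Polynomials in the evaluation maps then express every invariant.

Conversely, fix a lift that expresses every invariant. By Hilbert's finiteness theorem (Derksen & Kemper, 2015), the $K$-invariant holomorphic polynomials form a finitely generated algebra, and the $K$-equivariant ones form a finitely generated module over it. Compose both finite sets of generators with $\iota$. Their real and imaginary parts are $G$-invariant by the argument of Step 3, and they generate every invariant polynomial. ∎

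**Proof of Lemma 5.2.** Let $k\in K$ act on the parameters by multiplying the first weight matrix by $k^{-1}$ from the right, and the last weight matrix and bias by $k$ from the left. This action is orthogonal and preserves the initialization. It satisfies

$$f_{kw}(kz;k\xi)=kf_w(z;\xi),$$

where $\xi$ is present only for type (N).

The loss of a sample is thus unchanged when $w,z,y,\xi$ are all transformed by $k$, and its gradient is transformed by $k$. This remains true for backpropagation at kinks, because the hidden preactivations are unchanged.

The law of the augmented samples and the noise is $K$-invariant. By induction over the steps, or by uniqueness of the gradient flow, $kw_t$ has the same law as $w_t$. Hence

$$\bar f_t(kz)=\mathbb Ef_{kw_t}(kz;k\xi)=k\bar f_t(z).\qquad∎$$

**The moment conditions.** The augmented data are bounded. After finitely many gradient steps with a polynomially bounded network and gradient, $|w_t|$ is bounded by a polynomial in $|w_0|$ and in finitely many variables $e^{C|\xi|}$. All of these have finite moments of every order. Gradient flow on a nonnegative loss $\mathcal L$ satisfies $|w_t-w_0|^2\le t\mathcal L(w_0)$, which gives the same conclusion. For type (H) with bounded initialization, the parameters remain in a compact set at each finite time.

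**Proof of Theorem 5.5.** We use the familiar reduction of augmentation to an averaged kernel (see, e.g., Mei et al., 2021).

By Appendix A.1, the RKHS $\mathcal H$ of $\Theta\cdot\mathrm{Id}_{Y_{\mathbb C}}$ consists of all maps $Z\to Y_{\mathbb C}$ that are polynomials of degree at most $q$ in $\operatorname{Re}z$ and $\operatorname{Im}z$. Since $\Theta(kz,kz')=\Theta(z,z')$, the action $F\mapsto kF(k^{-1}\cdot)$ is unitary on $\mathcal H$. Its fixed space $\mathcal H^K$ has the reproducing kernel

$$\Theta_K(z,z')=\int_K\Theta(z,kz')\,k|_{Y_{\mathbb C}}\,dk .$$

The flow (1) commutes with $K$ and starts at zero, so it stays in $\mathcal H^K$. Writing $z_i=\iota(x_i)$ for the $N$ training inputs, it becomes

$$\partial_t\bar f_t(z)=-\frac1N\sum_i\Theta_K(z,z_i)\big(\bar f_t(z_i)-y_i\big).$$

This is the gradient flow of the unaugmented squared loss on the finite-dimensional space $\mathcal H^K$. It therefore converges to a minimizer.

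By the argument of Lemma 5.3, $\mathcal H^K$ consists of the $K$-equivariant holomorphic polynomials that are homogeneous of degree $q$. Set the appended coordinate to $1$. By Step 3 and the proof of Lemma 5.1(1), this identifies $\mathcal H^K$ with all $G$-equivariant polynomials $X\to Y_{\mathbb C}$ of degree at most $q$.

Define $\Theta_G(x,x')=\Theta_K(\iota(x),\iota(x'))$. It is equivariant in $x$ because the columns of $\Theta_K(\cdot,z')$ lie in $\mathcal H^K$. Hermitian symmetry gives the transformation law in $x'$.

Finally, if a real equivariant polynomial fits the data, the minimizer has zero loss. Its real part is then a real equivariant polynomial that fits the data, and the last claim follows from uniqueness. ∎

### A.3 Proof of Theorem 6.1

**Extension.** The dilations $(x,y)\mapsto(sx,s^ny)$ lie in $G_n$ by (iv) and are central. Define $F(x)=s^{-n}F(sx)$ for any $s>0$ with $sx\in\mathcal B$. This is independent of $s$ and extends $F$ to a continuous equivariant map on all of $X$.

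**Uniqueness.** By continuity, equivariance under (i) and (ii) also holds for $s=0$. From (ii), $F_l$ does not depend on $b_i$ for $l\neq i$, and $F_i$ vanishes when $b_i=0$. From (i), $F_i$ does not depend on $a_i$.

Fix $i$ and all rows of $A$ other than $a_i$. We can then write $F_0=u(a_i)$ and $F_i=v(b_i)$, with $v(0)=0$. The shear (iii) gives

$$v(b+a)=v(b)+u(a)\qquad\text{for all }a,b\in\mathbb R^n .$$

Setting $b=0$ shows $v=u$, so $u$ is additive. It is homogeneous by (i). Hence $F_0$ is a function of $A$ that is linear in each row, and $F_i(x)=F_0(A^{(i)})$.

We can therefore write

$$F_0(A)=\sum_{\tau:[n]\to[n]}c_\tau\prod_iA_{i\tau(i)} .$$

By (iv), $c_\tau=0$ unless $\tau$ takes each value exactly once. By (v), all remaining coefficients are equal. Thus $F=c\operatorname{Per}$.

**Part 1.** For a matrix $A$ with entries in $\{0,1\}$, the point $(A/n,0)$ lies in $\mathcal B$, and

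$$\operatorname{per}A=n^nF_0(A/n,0)/F_0(I,0).$$

This is an integer of at most $n!$, so $O(n\log n)$ significant digits determine it. Computing it is #P-hard (Valiant, 1979a).

**Parts 2 and 3.** Let a network of size $m\ge n$ and depth $\Delta$ compute $F$, and set $B=0$. We first find an open ball of matrices $A$, with $(A,0)\in\mathcal B$, on which every node is smooth. Process the nodes in order, shrinking the ball as needed.

- At a maximum node, the sets on which each predecessor attains the maximum form a finite closed cover. One of them contains a ball. On that ball, replace the node by this predecessor.
- At a node $\sigma(u)$, if $u$ takes a value outside the exceptional set of $\sigma$, shrink the ball so that $u$ avoids this set. Otherwise $u$ is continuous with values in a locally finite set, hence constant, and we replace the node by a constant.

Let $A_0$ be the center of the final ball. Replace each remaining $\sigma$ by its Taylor polynomial of degree $n$ at $u(A_0)$. By induction, this preserves the Taylor expansion of every node at $A_0$ up to order $n$. We obtain an arithmetic circuit of size $\operatorname{poly}(m)$ and depth $O(\Delta)$ computing a polynomial

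$$Q(H)=c\operatorname{per}(A_0+H)+O(|H|^{n+1}).$$

The homogeneous part of degree $n$ of $Q$ is $c\operatorname{per}H$.

This part can be extracted with polynomial overhead in size (Strassen, 1973). Since the permanent is VNP-complete (Valiant, 1979b), part 3 follows.

For part 2, note that $\deg Q\le m^\Delta$. By interpolation, $\operatorname{per}H$ is a linear combination of the values $Q(jH)$ for $j=0,\dots,m^\Delta$. It thus has a circuit of depth $O(\Delta)$ and size $m^{O(\Delta)}$.

Limaye et al. (2021) prove that, in characteristic zero, arithmetic circuits of any fixed depth for iterated matrix multiplication have superpolynomial size. Iterated matrix multiplication is a projection of a permanent of polynomial size (Valiant, 1979b), so the same holds for the permanent. Hence $m=n^{\omega(1)}$. ∎

### A.4 Proof of Theorem 6.2

Let $p=\prod_iw_i$ and $p_i=\prod_{l\ne i}w_l$. On an augmented input $(D,0)$, the member outputs $(p\det D,0,\dots,0)$, because each $D^{(i)}$ with $i\ge1$ has a zero column. The loss and its gradient flow are therefore

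$$\mathcal L(w)=\tfrac12|p-1|^2+\tfrac\lambda2|w|^2,\qquad \dot w_i=-(p-1)\bar p_i-\lambda w_i .$$

The flow exists for all time and is bounded uniformly over the initialization, since $\mathcal L$ decreases and has compact sublevel sets.

**Exact equivariance.** The loss and the initialization are invariant under $w\mapsto Dw$ for diagonal unitary $D$ with $\det D=1$. So is the law of $w_t$. Consequently, every monomial of degree $n$ in $w_1,\dots,w_n$ other than $p$ has mean zero. The coefficient of $p$ in $\phi_w(A)$ is $\operatorname{per}A$. This proves part 1, with $c_t=\mathbb E\,p(t)$.

**Reduced dynamics.** Put $S=\sum_i|p_i|^2$. The flow gives

$$\frac{d}{dt}|w_i|^2=-2\operatorname{Re}\big((p-1)\bar p\big)-2\lambda|w_i|^2, \tag{5}$$

$$\dot p=-S(p-1)-n\lambda p,\qquad S\ge n|p|^{2-2/n}. \tag{6}$$

The bound on $S$ is the inequality of arithmetic and geometric means. Let $T=8\delta^{-3}\log(4n/\delta^2)$.

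**All members become bounded.** While $|p|>1$, equation (6) gives $\frac{d}{dt}|p|\le-n|p|(|p|-1)$. Equivalently,

$$\frac{d}{dt}\Big(1-\frac1{|p|}\Big)\le-n\Big(1-\frac1{|p|}\Big).$$

It follows that $|p(t)|\le(1-e^{-nt})^{-1}\le2$ for $t\ge1$, whatever the initialization.

By (5), each difference $|w_i|^2-|w_l|^2$ decays exactly like $e^{-2\lambda t}$. This is the usual balancing of homogeneous models (Du et al., 2018). Initially $|w|^2/n=4/\delta^2$. So for $t\ge T$,

$$\frac{|w|^2}{n}\le\min_i|w_i|^2+\frac4{\delta^2}e^{-2\lambda t}\le2^{2/n}+\frac1n .$$

For every complex matrix $A$ and every member, we conclude that

$$|\phi_{w_t}(A)|\le\Big(\frac{|A^\top w_t|^2}{n}\Big)^{n/2}\le2\Big(1+\frac1n\Big)^{n/2}\|A\|^n\le4\|A\|^n. \tag{7}$$

**Most members fit the example.** Call an initialization *good* if the segment from $p(0)$ to $1$ in the complex plane has distance at least $\delta$ from the origin. With $J(t)=\int_0^t(S+n\lambda)\,ds$, equation (6) integrates to

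$$p(t)=1+e^{-J(t)}(p(0)-1)-r(t),\qquad r(t)=n\lambda\int_0^te^{J(s)-J(t)}ds .$$

The sum of the first two terms lies on that segment.

Suppose the initialization is good. As long as $|p|\ge\delta/2$, we have $S\ge n\delta^2/4$, and hence $0\le r\le4\lambda/\delta^2=\delta/4$. This gives $|p|\ge3\delta/4$. By continuity, these bounds hold for all time. Since $|p(0)|\le(2/\delta)^n$, for $t\ge T$ we obtain

$$|p(t)-1|\le(3/\delta)^ne^{-n\delta^2T/4}+\delta/4\le(3/\delta)^n(\delta^2/8)^{2n}+\delta/4\le\delta .$$

It remains to bound the probability of a bad initialization. Write $w(0)=(2\sqrt n/\delta)\,g/|g|$ with $g$ a standard complex Gaussian vector. The norm and direction of $g$ are independent. Moreover $\mathbb E|g_i|^{-1}=\sqrt\pi$, and $\mathbb E|g|^{-n}\ge n^{-n/2}$ by Jensen's inequality. Hence

$$\mathbb P(|p(0)|<1)\le\mathbb E|p(0)|^{-1}=\Big(\frac{\delta}{2\sqrt n}\Big)^n\frac{\pi^{n/2}}{\mathbb E|g|^{-n}}\le\Big(\frac{\sqrt\pi\,\delta}2\Big)^n\le\delta .$$

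The argument $\theta\in(-\pi,\pi]$ of $p(0)$ is uniformly distributed. If $|p(0)|\ge1$, both endpoints of the segment have component at least $\cos(\theta/2)$ in the direction $e^{i\theta/2}$. The initialization is then good unless $\cos(\theta/2)<\delta$, which has probability $\frac2\pi\arcsin\delta\le\delta$.

So the initialization is bad with probability at most $2\delta$, and in that case still $|p(t)-1|\le3$. This gives $|c_t-1|\le7\delta=\epsilon/2$, which is part 2.

**Uniform approximation.** Let $h(A)$ be the average of $\phi_{w_t}(A)$ over the $M$ members, minus $c_t\operatorname{per}A$. By (7), $|h(A)|\le8\|A\|^n$ for complex $A$. Cauchy's estimate on circles of radius $1/n$ shows that $h$ is $8en$-Lipschitz on the unit ball of the operator norm, and $8e<22$.

The real unit ball has an $\epsilon/(88n)$-net with at most $(264n/\epsilon)^{n^2}$ points. At each of them, Hoeffding's inequality and (7) give

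$$\mathbb P\big(|\operatorname{Re}h(A)|>\epsilon/4\big)\le2e^{-M\epsilon^2/512}.$$

For $M$ as in the theorem, a union bound shows that with probability at least $1-e^{-n}$, $|\operatorname{Re}h|\le\epsilon/2$ on the whole real unit ball. Part 3 now follows from part 2, homogeneity, the bound $\|A^{(i)}\|\le\|x\|$, and the bound $|\operatorname{per}A|\le\|A\|^n$. The last of these holds because $\operatorname{per}A=\mathbb E[\bar p\,\phi_w(A)]$ when the $w_i$ are independent uniform phases, and then $|\phi_w(A)|\le\|A\|^n$ as in (7). ∎

**Size of the finite ensemble.** Each output of a member has the form $\prod_j(u_j+iv_j)$ with real linear forms $u_j,v_j$. By interpolation in $\tau$, its real part is a fixed real linear combination of the products $\prod_j(u_j+\tau v_j)$ for $\tau=0,\dots,n$. The finite ensemble is therefore a real network of depth three and size $O(Mn^3)$, as claimed in Section 6.
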